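# Coupling from the Past in Analytic Models: A Rank Test and the Possible Block Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura and Stachurski (2010) sample exactly from stationary equilibria by composing a model's random maps in reverse until the result stops changing. We determine how far this method extends among uniformly ergodic models with a real-analytic law of motion, a continuous positive shock density and an absolutely continuous stationary distribution. Some representation of such a model coalesces if and only if its first derivatives pass a rank test. Linear models in the class always pass, while a closed-form optimal growth model with two states and one shock fails. Simulating several periods at a time eventually restores coalescence, but a longer block can fail where a shorter one works. The possible sets of workable block lengths are exactly the cofinite sets of positive integers that are closed under taking multiples.

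*Journal of Economic Literature* Classification: C15, C61, C63

Keywords: Coupling from the past, perfect sampling, stochastic singularity, time aggregation

## 1. Introduction

Calibration and simulation-based estimation require draws from a model's stationary distribution. Nishimura and Stachurski (2010) showed how to obtain exact draws by adapting the coupling from the past (CFTP) technique of Propp and Wilson (1996). They assume that the law of motion ignores the current state on some set, and that a suitable run of shocks drives every state into this set. The reversed process then *coalesces*, meaning that it is eventually constant, and its final value is an exact draw. They note that the neoclassical growth model generally lacks this structure. They suggest Harris recurrence as a substitute (see Corcoran and Tweedie, 2001) and leave the extension open.

A transition law has many representations by random maps, so the question is whether *some* representation coalesces. The standard answer, due to Foss and Tweedie (1998), is that classical CFTP is essentially equivalent to uniform ergodicity (see also Murdoch and Green, 1998, and Athreya and Stenflo, 2003). As Kendall (2004) explains, this argument subsamples the process. It replaces the kernel $Q$ by a power $Q^m$ with a global minorization, and so requires detailed knowledge of $m$-period transitions. It does not say when $m=1$ is enough, or which other block lengths $m$ will do.

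We answer both questions for uniformly ergodic models with a real-analytic law of motion, a continuous positive shock density and an absolutely continuous stationary distribution. The answers matter when there are fewer shocks than state variables, as is common in macroeconomics.

First, we define an increasing sequence of subspaces from the first derivatives of the law of motion. If these fill $\mathbb R^n$, where $n$ is the number of state variables, then a version of the Nishimura–Stachurski algorithm works. Otherwise coalescence has probability zero under every measurable representation and from every initial state (theorem 3.1). Linear models in the class pass this test. A Brock–Mirman economy with persistent productivity fails it when the innovation also moves the capital share, apart from one knife-edge case that we exclude.

Second, we characterize the possible sets of workable block lengths. Every $m\ge n$ works, and so does every multiple of a length that works. One might expect a threshold, but every cofinite set closed under taking multiples occurs for some model (theorem 4.1). For example, there is a monthly model that can be coupled from the past in blocks of five months, but not in quarters, half-years or years.

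Several related results should be mentioned. Kamihigashi and Stachurski (2015) extend CFTP to non-monotone regenerative economies. Grimmett and Holmes (2025) study how coalescence of a finite chain depends on its representation. Doukhan and Truquet (2026) give uniformly ergodic autoregressions whose natural representation does not synchronize. Our negative results cover all representations at once. Their closest precursor is a time-inhomogeneous construction of Tsirelson, presented in Ceillier and Leuridan (2012). It obstructs non-anticipating couplings by using the fact that distinct lines share at most one point, and the same geometry underlies our growth example.

Our subspaces are modeled on those used in deadbeat control and discrete-time feedback linearization (Grizzle, 1986; Jakubczyk, 1987). The use of a finite word of shocks that erases the initial state goes back to Rosenblatt (1960) and Hanson (1963). To our knowledge, the rank criterion for coalescence and the classification of block lengths are new.

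Section 2 sets out the model. Section 3 proves the rank test, section 4 treats block lengths, and section 5 contains economic applications. Section 6 concludes.

## 2. Formulation of the Problem

Consider the model

$$X_{t+1}=F(X_t,U_{t+1}),\tag{1}$$

where $F:\mathbb X\times\mathbb U\to\mathbb X$ and the shocks are IID with law $\nu$. Its kernel is $Q(x,B)=\nu\{u:F(x,u)\in B\}$. We write $F_x$ and $F_u$ for the partial Jacobians, and $F^{(m)}(x,u_1,\dots,u_m)$ for the state after $m$ periods.

**Assumption 2.1.** The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^p$ are open and connected, $F$ is real analytic, and $\nu$ has a continuous, strictly positive density on $\mathbb U$.

**Assumption 2.2.** Doeblin's condition holds: $Q^t(x,\cdot)\ge c\mu$ for all $x$, for some $t\in\mathbb N$, $c>0$ and probability measure $\mu$. Moreover, the stationary distribution $\psi^*$ is absolutely continuous.

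By Meyn and Tweedie (1993, thm. 16.2.4), Doeblin's condition gives a unique stationary distribution, with

$$\sup_x\|Q^t(x,\cdot)-\psi^*\|_{TV}\to0 .\tag{2}$$

If $F$ satisfies both assumptions, then so does the *block model* $F^{(m)}$, whose kernel is $Q^m$.

The terms "null" and "a.e." refer to Lebesgue measure. We often use the fact that an analytic function on a connected open set either vanishes identically or has a null zero set. In particular, an analytic matrix function attains its maximal rank a.e. The maximal rank of $(F_x,F_u)$ is $n$, since otherwise Sard's theorem would place $\psi^*=\psi^*Q$ on a null set. Thus $F$ is a submersion a.e., and

$$F^{-1}(B)\text{ is null whenever }B\text{ is null.}\tag{3}$$

A *representation* of $Q$ consists of IID variables $V_t$, with values in any measurable space, and a jointly measurable map $(x,v)\mapsto G_v(x)$ such that $G_{V_1}(x)$ has law $Q(x,\cdot)$ for every $x$. No continuity is required. Every stochastic kernel on $\mathbb X$ has a representation (Kifer, 1986). The *reversed process* from $x$ is

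$$Y_t=G_{V_1}\circ\cdots\circ G_{V_t}(x).$$

Call a representation *synchronizing* if there are sets $E_1,\dots,E_L$, each of positive probability, such that $G_{v_L}\circ\cdots\circ G_{v_1}$ is constant on $\mathbb X$ whenever $v_i\in E_i$ for all $i$. The assumptions of Nishimura and Stachurski give a special case.

A synchronizing representation yields a perfect sampler. Draw $V_1,V_2,\dots$ until $(V_t,V_{t-1},\dots,V_{t-L+1})\in E_1\times\cdots\times E_L$, and return $Y_t$. The stopping time has a geometric tail and the reversed process is constant from then on, so the output has law $\psi^*$ by (2).

To verify our assumptions in examples, we use a standard controllability argument (cf. Meyn and Tweedie, 1993, ch. 7).

**Proposition 2.1.** *Let assumption 2.1 hold, with $F$ uniformly continuous. Suppose that, for some $u^*\in\mathbb U$, the iterates of $F(\cdot,u^*)$ converge uniformly to a point $x^*\in\mathbb X$. If the derivative of $F^{(m)}(x^*,\cdot)$ has rank $n$ somewhere for some $m$, then assumption 2.2 holds.*

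PROOF. Apply the inverse function theorem with $x$ as a parameter and change variables. This gives a neighborhood $B$ of $x^*$ such that, for all $x\in B$, $Q^m(x,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on a fixed ball. A long enough run of shocks close enough to $u^*$ sends all of $\mathbb X$ into $B$. Hence Doeblin's condition holds with $\mu$ absolutely continuous, and the absolutely continuous part $\psi_a$ of $\psi^*$ is nonzero.

Since $F^{(m)}$ is a submersion a.e., $\psi_aQ^m$ is absolutely continuous. It is bounded by $\psi^*$, and hence by $\psi_a$. Comparing masses gives $\psi_aQ^m=\psi_a$, and (2) then gives $\psi^*=\psi_a$. ∎

In the next two examples, $U_t$ is uniform on $(-\epsilon,\epsilon)$ and log productivity follows $z_{t+1}=\rho z_t+U_{t+1}$, with $|\rho|<1$. Put $\bar z=\epsilon/(1-|\rho|)$.

**Example 2.1.** A planner maximizes $\mathbf E\sum_t\beta^t\log c_t$, where $\beta\in(0,1)$, subject to $c_t+k_t=y_t$ and

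$$y_{t+1}=e^{z_{t+1}}k_t^{\alpha+\kappa U_{t+1}},\qquad 0<\alpha-|\kappa|\epsilon\le\alpha+|\kappa|\epsilon<1 .$$

This is the Brock–Mirman model with a random capital share (cf. Mirman and Zilcha, 1975). The policy $k_t=\alpha\beta y_t$ satisfies the Euler and transversality conditions, and is optimal. With $\ell=\log k$, the law of motion is

$$F(z,\ell,u)=\big(\rho z+u,\ \log(\alpha\beta)+\rho z+u+(\alpha+\kappa u)\ell\big).\tag{4}$$

Take $\mathbb X=(-\bar z,\bar z)\times(-\bar\ell,\bar\ell)$, with $\bar\ell=(|\log(\alpha\beta)|+\bar z)/(1-\alpha-|\kappa|\epsilon)$.

Under zero shocks the state converges uniformly to $(0,\ell^*)$, where $\ell^*=\log(\alpha\beta)/(1-\alpha)$. We assume that $1+\kappa\ell^*\ne0$. Starting from this point, the two-period Jacobian in the shocks has determinant

$$\pm\big[(\alpha+\kappa u_2)(1+\kappa\ell^*)-\rho\kappa\ell_1\big].$$

Since $\ell_1$ does not depend on $u_2$, this is not identically zero. Proposition 2.1 applies.

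**Example 2.2.** Two Solow economies share one productivity process:

$$k_{i,t+1}=s_ie^{z_t}k_{i,t}^{\alpha_i}+(1-\delta_i)k_{i,t},\qquad s_i,\alpha_i,\delta_i\in(0,1),\quad i=1,2 .$$

Let $|z|<\bar z$, and let $k_i$ range strictly between its steady states for $z=\pm\bar z$. Under zero shocks the state converges uniformly to the steady state for $z=0$.

In the linearization there, $z$ enters both capital equations, and the coefficient on $k_i$ is $1-(1-\alpha_i)\delta_i$. We assume that these two coefficients differ. The three-period Jacobian in the shocks then has rank three, and proposition 2.1 applies.

## 3. A Rank Test for Coalescence

Define linear subspaces $K_j(x)\subset\mathbb R^n$ as follows. Let $K_0(x)=\{0\}$, and let $K_{j+1}(x)$ be the set of $v\in\mathbb R^n$ such that

$$F_x(x,u)v\in K_j(F(x,u))+\operatorname{im}F_u(x,u)\tag{5}$$

for a.e. $u$. By induction, $K_j(x)\subset K_{j+1}(x)$.

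Informally, $K_j(x)$ contains the infinitesimal displacements of $x$ that can be cancelled within $j$ periods by adjusting each shock as it arrives, without knowledge of later shocks.

**Lemma 3.1.** *Let assumptions 2.1 and 2.2 hold. For each $j\ge0$ there are integers $q_j,e_j$ and open sets of full measure $\mathbb X_j\subset\mathbb X$ and $\Omega_j\subset\mathbb X_{j+1}\times\mathbb U$, with $\mathbb X_0=\mathbb X$ and $F(\Omega_j)\subset\mathbb X_j$, such that:*

1. *$K_j$ has codimension $q_j$ on $\mathbb X_j$.*
2. *$\dim[K_j(F)+\operatorname{im}F_u]-\dim K_j(F)=e_j$ on $\Omega_j$.*
3. *If $O$ is nonempty and open and $\{x\}\times O\subset\Omega_j$, then $v\in K_{j+1}(x)$ if and only if (5) holds for all $u\in O$.*

*If $q_{j+1}=q_j$, then $q_i=q_j$ for all $i\ge j$. In particular, $q_n=\min_jq_j$.*

PROOF. We construct analytic matrix functions $P_j$ and analytic functions $\Delta_j\not\equiv0$ on $\mathbb X$ such that, on $\mathbb X_j=\{\Delta_j\ne0\}$, the matrix $P_j$ has constant rank $q_j$ and kernel $K_j$. Start with $P_0=I$ and $\Delta_0=1$.

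Given $P_j$ and $\Delta_j$, put $A=P_j(F)F_x$ and $B=P_j(F)F_u$. Let $e_j$ be the maximal rank of $B$. Let $\Theta$ be the product of $\Delta_j(F)$ and the sum of the squared minors of $B$ of order $e_j$, where a minor of order zero equals one. By (3), $\Theta\not\equiv0$.

Where $\Theta\ne0$, condition (5) says that $Av\in\operatorname{im}B$. Equivalently, all minors of $[B,Av]$ of order $e_j+1$ vanish. These minors are linear in $v$, so the condition has the form $\Phi(x,u)v=0$, with $\Phi$ analytic on $\mathbb X\times\mathbb U$. Put

$$\tilde K(x)=\bigcap_{u\in\mathbb U}\ker\Phi(x,u).$$

By analyticity, intersecting over any set of $u$ of positive measure gives the same space.

Stack the matrices $\Phi(x,u_1),\dots,\Phi(x,u_n)$, and let $q_{j+1}$ be the maximal rank of the stack over all $(x,u_1,\dots,u_n)$. Fix maximizing values of the $u_i$ and call the stack $P_{j+1}(x)$. At most $n$ kernels are needed to obtain $\tilde K(x)$, so its codimension never exceeds $q_{j+1}$. Hence $\tilde K(x)=\ker P_{j+1}(x)$ wherever $P_{j+1}$ has rank $q_{j+1}$.

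Choose $u_0$ with $\Theta(\cdot,u_0)\not\equiv0$. Let $\Delta_{j+1}$ be the product of $\Theta(\cdot,u_0)$ and the sum of the squared minors of $P_{j+1}$ of order $q_{j+1}$. If $\Delta_{j+1}(x)\ne0$, then $\Theta(x,\cdot)\ne0$ a.e., so $K_{j+1}(x)=\tilde K(x)$. Claims 1–3 follow with $\Omega_j=\{\Delta_{j+1}\Theta\ne0\}$.

Finally, if $q_{j+1}=q_j$, then $K_{j+1}=K_j$ a.e. By (3), (5) and Fubini's theorem, $K_{j+2}=K_{j+1}$ a.e. The last claim follows because $(q_j)$ is nonincreasing and $q_0=n$. ∎

Next we integrate these subspaces. A *$j$-chart* is a pair $(N,h)$, where $N\subset\mathbb X_j$ is open and $h:N\to\mathbb R^{q_j}$ is analytic with $\ker Dh=K_j$ on $N$. Such an $h$ is a submersion, and $(\mathbb X,\mathrm{id})$ is a $0$-chart. We regard $\mathbb R^0$ as a single point of measure one.

**Lemma 3.2.** *In the setting of lemma 3.1, let $(N,h)$ be a $j$-chart, and let $(x_0,u_0)\in\Omega_j$ satisfy $F(x_0,u_0)\in N$. There are a $(j+1)$-chart $(N',h')$, bounded open boxes $W\subset\mathbb R^{e_j}$ and $S\subset\mathbb R^{p-e_j}$, and an analytic map $\gamma:N'\times W\times S\to\mathbb U$ with the following properties.*

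1. *The map $(x,w,s)\mapsto(x,\gamma(x,w,s))$ is a diffeomorphism onto an open neighborhood $D$ of $(x_0,u_0)$, and $F(D)\subset N$.*
2. *For $(w,s)$ uniform on $W\times S$, the law of $\gamma(x,w,s)$ is at most $C\nu$, with $C$ independent of $x\in N'$.*
3. *After reordering the components of $h$, there is an analytic $\theta$ with*
$$h\big(F(x,\gamma(x,w,s))\big)=(w,\theta(x,w)).\tag{6}$$
4. *For $x,x'\in N'$, we have $\theta(x,\cdot)\equiv\theta(x',\cdot)$ if and only if $h'(x)=h'(x')$.*

PROOF. Work inside $\Omega_j\cap F^{-1}(N)$, where the $u$-derivative of $h\circ F$ has rank $e_j$. Choose $e_j$ components of $h\circ F$ whose $u$-derivatives are independent at $(x_0,u_0)$, and call them $w$. Complete them to local coordinates for $u$ with $p-e_j$ components $s$ of $u$.

The inverse function theorem gives $\gamma$ and claim 1. Claim 2 holds after passing to a relatively compact product neighborhood. The remaining components of $h\circ F$ have zero derivative in $s$, since the rank is only $e_j$. This proves claim 3.

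Differentiating (6) gives

$$Dh\,(F_xv+F_u\gamma_xv)=(0,\theta_xv),\qquad Dh\,(\operatorname{im}F_u)=\{(\xi,\theta_w\xi):\xi\in\mathbb R^{e_j}\}.$$

Since $\ker Dh=K_j$, condition (5) is equivalent to $\theta_x(x,w)v=0$. By claim 3 of lemma 3.1,

$$K_{j+1}(x)=\bigcap_{w\in W}\ker\theta_x(x,w)\qquad(x\in N').\tag{7}$$

We can therefore select $q_{j+1}$ scalar functions, each a component of $\theta(\cdot,w)$ for some $w\in W$, whose differentials are independent at $x_0$. Let $h'$ consist of these functions, and shrink $N'$ so that $h'$ is a submersion with connected fibers.

By (7) and a dimension count, $\ker Dh'=K_{j+1}$. By (7) again, every $\theta(\cdot,w)$ is constant on the fibers of $h'$. Conversely, $h'(x)$ can be read off from $\theta(x,\cdot)$. This proves claim 4. ∎

A *chain of length $r$* is a sequence of $(r-t)$-charts $(N_t,h_t)$, $t=0,\dots,r$, such that $(N_r,h_r)=(\mathbb X,\mathrm{id})$ and each $(N_{t-1},h_{t-1})$ is obtained from $(N_t,h_t)$ by lemma 3.2. Write $D_t,\gamma_t,\theta_t$ for the accompanying objects. A point $(x_0,u_1,\dots,u_r)$ *follows* the chain if its trajectory under (1) satisfies $(x_{t-1},u_t)\in D_t$ for all $t$.

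By (3), almost every point has $(x_{t-1},u_t)\in\Omega_{r-t}$ for all $t$. Applying lemma 3.2 backwards from $t=r$ produces a chain that this point follows. The points following a given chain form an open set. By the Lindelöf property, *there is a countable family of chains of length $r$ such that almost every point follows one of them.*

**Theorem 3.1.** *Under assumptions 2.1 and 2.2, the following are equivalent.*

*(a) $K_n(x)=\mathbb R^n$ for a.e. $x$; that is, $q_n=0$.*

*(b) $Q$ has a synchronizing representation.*

*(c) For some representation of $Q$ and some initial state, the reversed process coalesces with positive probability.*

PROOF. We saw in section 2 that (b) implies (c).

*(a) implies (b).* Call a random map $\Gamma$ *admissible* if, for some $C\ge1$, the law $\mathcal L\Gamma(x)$ is at most $C\,Q(x,\cdot)$ for all $x$. It suffices to find admissible maps $\Gamma_1,\dots,\Gamma_L$ whose composition is constant for all their realizations. Indeed, with a common constant $C$,

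$$Q(x,\cdot)-\frac1{2CL}\sum_{i=1}^L\mathcal L\Gamma_i(x)$$

is a positive multiple of a stochastic kernel. Use each $\Gamma_i$ with probability $1/(2CL)$, and otherwise use a representation of this residual kernel. The result represents $Q$. It is synchronizing, with $E_i$ the event that $\Gamma_i$ is selected.

Choose a chain of length $n$ with $\psi^*(N_0)>0$, which the countable family provides. We first send $\mathbb X$ into $N_0$. By (2), there are $\tau\in\mathbb N$ and $\delta>0$ with $Q^\tau(x,N_0)>\tau\delta$ for all $x$. Put

$$B_0=N_0,\qquad B_{i+1}=\{x:Q(x,B_i)\ge\delta\}.$$

Induction gives $Q^i(x,N_0)\le i\delta$ for $x\notin B_i$. Hence $B_\tau=\mathbb X$.

For each $i<\tau$, represent the kernel that equals $Q(x,\cdot)$ conditioned on $B_i$ when $x\in B_{i+1}$, and equals $Q(x,\cdot)$ otherwise. Whenever a point of $B_{i+1}$ is sent outside $B_i$, redirect it to a fixed element of $B_i$. This changes no law. The resulting maps are admissible, and applying them for $i=\tau-1,\dots,0$ sends $\mathbb X$ into $N_0$.

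We now collapse $N_0$. For $t=1,\dots,n$, draw one uniform pair $(w,s)$ and send each $x\in N_{t-1}$ to $F(x,\gamma_t(x,w,s))$. Send all other states to $F(x,U)$, with $U\sim\nu$. By lemma 3.2, this map is admissible and sends each fiber of $h_{t-1}$ into a fiber of $h_t$. Since $q_n=0$, the whole of $N_0$ is one fiber of $h_0$. The fibers of $h_n$ are points, so (b) follows.

*(c) implies (a).* Let $x$ be the initial state. Choose $r\ge1$ with $\pi:=\mathbf P\{Y_t=Y_r\text{ for all }t\ge r\}>0$, and put $H=G_{V_1}\circ\cdots\circ G_{V_r}$. For $t>r$,

$$\pi\le\int\mathbf P\{H(y)=H(x)\}\,Q^{t-r}(x,dy).$$

By (2), the same bound holds with $\psi^*$ in place of $Q^{t-r}(x,\cdot)$. Thus the image of $\psi^*$ under $H$ has an atom with positive probability. The same is true of $G_{V_r}\circ\cdots\circ G_{V_1}$, because the $V_t$ are IID.

Let $X_0$ and $X_0'$ be independent draws from $\psi^*$, independent of the $V_t$. Set $X_t=G_{V_t}(X_{t-1})$ and $X'_t=G_{V_t}(X'_{t-1})$. We attach shocks of the original model to these paths. Take a regular conditional law of $U$ given $(X,F(X,U))$, where $(X,U)\sim\psi^*\otimes\nu$. Using fresh independent randomness each time, draw $U_t$ from this law evaluated at $(X_{t-1},X_t)$, and draw $U_t'$ likewise.

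Then $X_t=F(X_{t-1},U_t)$ a.s. The law of $U_t$ given the joint past of both paths depends only on $X_{t-1}$, and it equals $\nu$ a.s. because $X_{t-1}\sim\psi^*$. In particular, $(X_0,U_1,\dots,U_r)$ has a density. The same statements hold for the primed path.

Enumerate the countable family of chains of length $r$. Let $J$ and $J'$ be the indices of the first chains followed by the two paths. Given $V_1,\dots,V_r$, the pairs $(X_r,J)$ and $(X_r',J')$ are IID. Since $J$ takes countably many values, the conditional law of $(X_r,J)$ has an atom whenever that of $X_r$ does. Hence $\mathbf P\{X_r=X_r',\,J=J'\}>0$. We can therefore fix one chain for which the event

$$\mathcal A=\{\text{both paths follow this chain and }X_r=X_r'\}$$

has positive probability.

We claim that $h_t(X_t)=h_t(X_t')$ a.s. on $\mathcal A$, for $t=r,r-1,\dots,0$. This is true for $t=r$. Suppose that it holds for some $t\ge1$. On $\mathcal A$, write $U_t=\gamma_t(X_{t-1},w,s)$ and $U'_t=\gamma_t(X'_{t-1},w',s')$. By (6), $w=w'$ and

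$$\theta_t(X_{t-1},w)=\theta_t(X'_{t-1},w).$$

If $h_{t-1}(X_{t-1})\ne h_{t-1}(X'_{t-1})$, the two sides are distinct analytic functions of $w$, by claim 4 of lemma 3.2. Then $U_t$ lies in a null set determined by $(X_{t-1},X'_{t-1})$. This has probability zero, which proves the claim.

Taking $t=0$, two independent draws from an absolutely continuous law lie in the same fiber of $h_0$ with positive probability. The fibers of a submersion into $\mathbb R^{q_r}$ are null unless $q_r=0$. Thus $q_r=0$, and lemma 3.1 gives $q_n=0$. ∎

We say that a model *passes* the test if $q_n=0$, and *fails* otherwise.

## 4. Block Lengths

Define

$$\mathcal M(Q)=\{m\in\mathbb N: Q^m\text{ has a synchronizing representation}\}.$$

Under our assumptions, theorem 3.1 shows that $m\in\mathcal M(Q)$ exactly when $F^{(m)}$ passes the test. For every other $m$, no representation of $Q^m$ coalesces with positive probability.

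We use two consequences of (5), both immediate by induction. If $F$ is the sum of a linear function of $x$ and a function of $u$, then $K_j$ does not depend on $x$. If a model is a product of models with separate states and independent shocks, then $K_j$ is the product of their subspaces. A product therefore passes if and only if every factor does.

**Proposition 4.1.** *Let assumptions 2.1 and 2.2 hold, and let $d$ be the maximal rank of $F_u$. Then $\mathcal M(Q)$ is closed under taking multiples and contains every $m\ge n-d+1$.*

PROOF. Composing $i$ independent copies of a synchronizing representation of $Q^m$ gives a representation of $Q^{im}$. It is synchronizing, since the list $E_1,\dots,E_L$ can be padded with unrestricted shocks to a length divisible by $i$.

For the second claim, take a two-sided stationary solution of (1). Let $R_m(t)$ be the span of the derivatives of $X_t$ with respect to its last $m$ shocks. Since $\psi^*$ has a density, $\dim R_m(t)$ equals a.s. the maximal rank $d_m$ of the shock derivative of $F^{(m)}$. Moreover, $R_m(t)\subset R_{m+1}(t)$ and

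$$R_{m+1}(t)=\operatorname{im}F_u(X_{t-1},U_t)+F_x(X_{t-1},U_t)R_m(t-1).$$

Hence $d_{m+1}=d_m$ implies $d_{m+2}=d_{m+1}$. The sequence starts at $d_1=d$ and increases strictly until it becomes constant.

Its final value is $n$, since otherwise Sard's theorem would make every $Q^m(x,\cdot)$ singular, contrary to (2). Thus $d_m=n$ for $m\ge n-d+1$. For such $m$, the block model has $K_1=\mathbb R^n$ a.e. ∎

**Example 4.1.** The bound $n-d+1$ is attained. Let $F(x,u)=x/2+\phi(u)$ on $(-2,2)^n$, where $\phi(u)=(u,u^2,\dots,u^n)$ and the shock is uniform on $(-1,1)$. Any $n$ vectors $\phi'(u_i)$ with distinct $u_i$ are independent, so proposition 2.1 applies.

If $v\in K_1$ for the block model, then $v,\phi'(u_1),\dots,\phi'(u_m)$ are dependent for almost all, and hence all, $u_1,\dots,u_m$. For $m<n$ this forces $v=0$. Thus $\mathcal M(Q)=\{n,n+1,\dots\}$, which treats $d=1$. Adjoining IID uniform coordinates treats every $d\le n$.

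Our main construction shows that $\mathcal M(Q)$ need not be an interval. It rests on a classical degeneracy of the Veronese surface: a sum of two symmetric $3\times3$ matrices of rank one has six parameters, but is always singular.

**Lemma 4.1.** *For each $b\in\mathbb N$ there is a model satisfying assumptions 2.1 and 2.2, linear in the state and quadratic in the shocks, for which*

$$\mathcal M(Q)=\{m:m\text{ does not divide }b\}.$$

PROOF. Let $\mathbb S\cong\mathbb R^6$ be the symmetric $3\times3$ matrices, normed by the largest absolute entry. The derivative of $u\mapsto uu^\top$ has image

$$\Lambda(u)=\{uw^\top+wu^\top:w\in\mathbb R^3\}.$$

Let $T$ be the linear isometry of $\mathbb S$ that exchanges the entries in positions $(11,12,13)$ with those in positions $(22,23,33)$. Then

$$T\Lambda(u)+\Lambda(u')=\mathbb S\quad\text{for a.e. }(u,u'),\tag{8}$$

because this holds at $u=u'=(1/2,0,0)^\top$. On the other hand,

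$$\eta^\top M\eta=0\quad\text{for all }M\in\Lambda(u)+\Lambda(u'),\text{ where }\eta=u\times u'.\tag{9}$$

*The model.* The state is $(M_1,\dots,M_b)\in\mathbb S^b$, with $\|M_1\|<3$ and $\|M_i\|<4$ for $i\ge2$. The shock $(u,u')$ is uniform on $(-1,1)^3\times(-1,1)^3$. Put $\tilde M_1=M_1+u'u'^\top$ and $\tilde M_i=M_i$ for $i\ge2$. The next state is

$$\big(T(\tfrac12\tilde M_b+uu^\top),\ \tilde M_1,\ \dots,\ \tilde M_{b-1}\big),\tag{10}$$

which again lies in the state space. Write $A$ for the linear part of (10) in the state.

Think of $b$ registers moving cyclically through $b$ slots. A register *enters* in period $t$ if it moves from slot $b$ to slot $1$ in that period. It then receives the shock $u_t$, followed in the next period by $u'_{t+1}$. These two shocks affect no other register, and all later operations on this register are invertible affine maps. By (8), we obtain the following property.

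> (∗) If a register enters in period $t$, and a block contains both $t$ and $t+1$, then for a.e. shocks the image of the block's shock derivative contains the whole copy of $\mathbb S$ in which that register ends the block.

Every register enters during periods $1,\dots,b$. By (∗), the shock derivative of $F^{(b+1)}$, which does not depend on the state, has rank $6b$ a.e. Zero shocks drive the state uniformly to zero. Proposition 2.1 therefore applies.

*Divisors of $b$ fail.* In $b$ periods every register returns to its slot, so $F^{(b)}$ is a product of $b$ models with independent shocks. The factor for slot 1 is

$$M\mapsto T\big(\tfrac12M+\tfrac12u'u'^\top+uu^\top\big),$$

where $u'$ comes from the first period and $u$ from the last.

If $v$ belongs to $K_1$ for this factor, then $v\in\Lambda(u)+\Lambda(u')$ for a.e. $(u,u')$. By (9), continuity and homogeneity, $\eta^\top v\eta=0$ for all $\eta\in\mathbb R^3$. Hence $v=0$, and all subspaces $K_j$ of this factor are zero. Thus $b\notin\mathcal M(Q)$. Since $\mathcal M(Q)$ is closed under taking multiples, it contains no divisor of $b$.

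*Other lengths pass.* Suppose that $m$ does not divide $b$, and let $K_j$ now refer to $F^{(m)}$. Let $v\in\mathbb S^b$ be supported on one register, which first enters in period $t_0$. At least one of $t_0$ and $t_0+b$ is not a multiple of $m$. Call it $t$. Then $t$ and $t+1$ lie in the same block $\{(j-1)m+1,\dots,jm\}$ for some $j$.

By (∗), $A^{(j-1)m}v\in K_1$. By (5), $A^mv'\in K_i$ implies $v'\in K_{i+1}$, so $v\in K_j$. Such vectors $v$ span $\mathbb S^b$ and the subspaces increase, so $K_j=\mathbb S^b$ for large $j$. Lemma 3.1 and theorem 3.1 give $m\in\mathcal M(Q)$. ∎

**Theorem 4.1.** *A set $\mathcal M\subset\mathbb N$ equals $\mathcal M(Q)$ for some model satisfying assumptions 2.1 and 2.2 if and only if it is cofinite and closed under taking multiples. The model can be chosen linear in the state and of degree at most two in the shocks.*

PROOF. Necessity is proposition 4.1. For sufficiency, the IID model $X_{t+1}=U_{t+1}$ handles $\mathcal M=\mathbb N$. Otherwise $\mathcal B=\mathbb N\setminus\mathcal M$ is finite, nonempty and closed under taking divisors.

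Take the product, with independent shocks, of the models in lemma 4.1 for $b\in\mathcal B$. It satisfies both assumptions. Its block model of length $m$ passes if and only if $m$ divides no element of $\mathcal B$, which holds if and only if $m\in\mathcal M$. ∎

The monthly model mentioned in the introduction is lemma 4.1 with $b=12$.

## 5. Applications

We begin with linear models, for which no obstruction arises.

**Proposition 5.1.** *If $F(x,u)=Ax+Bu+c$ satisfies assumptions 2.1 and 2.2, then it passes the test.*

PROOF. Let $R_j=\operatorname{im}[B,AB,\dots,A^{j-1}B]$. Induction in (5) gives $K_j=\{v:A^jv\in R_j\}$. The proof of proposition 4.1 shows that $R_n=\mathbb R^n$. ∎

An arbitrarily small nonlinearity can reverse this conclusion.

**Proposition 5.2.** *The growth model of example 2.1 passes the test if and only if $\rho\kappa=0$. When $\rho\kappa\ne0$, we have $\mathcal M(Q)=\{2,3,\dots\}$.*

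PROOF. From (4),

$$F_xv=\big(\rho v_1,\ \rho v_1+(\alpha+\kappa u)v_2\big),\qquad F_u=(1,\ 1+\kappa\ell).$$

Hence $v\in K_1(z,\ell)$ if and only if

$$(\alpha+\kappa u)v_2=\rho\kappa\ell\,v_1\quad\text{for all }u .$$

If $\rho\kappa\ne0$ and $\ell\ne0$, this forces $v=0$. Then $q_1=q_0=2$, and the model fails by lemma 3.1. Proposition 4.1 gives $m\in\mathcal M(Q)$ for all $m\ge2$.

If $\rho\kappa=0$, then $K_1=\mathbb R\times\{0\}$. This space and $F_u$ span $\mathbb R^2$ whenever $1+\kappa\ell\ne0$, so $q_2=0$. ∎

Finally, consider models with $a\ge1$ predetermined variables and $d$ exogenous ones:

$$k_{t+1}=g(k_t,z_t),\qquad z_{t+1}=\Psi(z_t,U_{t+1}).\tag{11}$$

Let $\mathbb X$ be a product of open sets in $\mathbb R^a$ and $\mathbb R^d$, and suppose that $\Psi_u$ has rank $d$ everywhere.

**Proposition 5.3.** *Let (11) satisfy assumptions 2.1 and 2.2.*

1. *If $g_z$ has rank $a$ somewhere, then the model passes the test.*
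2. *The model fails if there are $k$ and $z_1,\dots,z_I$ such that the linear system*
$$g_k(k,z_i)\,\xi=g_z(k,z_i)\,w_i\qquad(i=1,\dots,I)\tag{12}$$
*has only the zero solution $(\xi,w_1,\dots,w_I)$.*

PROOF. Since $\operatorname{im}F_u=\{0\}\times\mathbb R^d$, we have $K_1(x)=\ker Dg(x)$. As $F$ is a submersion a.e., $q_1=a$. It also follows that $v\in K_2(x)$ if and only if

$$g_k(x')\,Dg(x)v\in\operatorname{im}g_z(x')\quad\text{for a.e. }u,\text{ where }x'=F(x,u).$$

Under the first hypothesis, (3) shows that $\operatorname{im}g_z(x')=\mathbb R^a$ for a.e. $(x,u)$. Hence $q_2=0$.

Under the second hypothesis, some maximal minor of (12) is a nonzero analytic function of $(k,z_1,\dots,z_I)$. By (3), for a.e. $x=(k,z)$ this minor is nonzero at $(g(x),z_1,\dots,z_I)$ for almost all $z_1,\dots,z_I$. Fix such an $x$ and let $v\in K_2(x)$.

Since $\Psi(z,U)$ has a density, we can choose points $z_i=\Psi(z,u_i)$ at which the minor is nonzero and the displayed condition holds. Then $Dg(x)v=0$. Thus $q_2=q_1>0$, and the model fails. ∎

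This gives a counting rule. If $a\le d$, the model passes unless $g_z$ is everywhere rank deficient. If $a>d$, take $I=a$ points in (12). The system has only the zero solution unless the Jacobians at these points lie in a proper algebraic set. To see that the set is proper, let $g_z$ be the identity above a block of zeros, and let the last row of $g_k(k,z_i)$ be the $i$-th unit vector. Thus a model with more predetermined than exogenous variables can pass only if its derivatives satisfy special identities.

For instance, take example 2.2. Dividing the $i$-th row of $g_k\xi=g_zw$ by $s_ie^zk_i^{\alpha_i}$ gives

$$w=\frac{\alpha_i\xi_i}{k_i}\big(1+\lambda_ie^{-z}\big),\qquad\lambda_i=\frac{(1-\delta_i)k_i^{1-\alpha_i}}{\alpha_is_i},\qquad i=1,2 .$$

Choose $(k_1,k_2)$ with $\lambda_1\ne\lambda_2$. Equating the two expressions for $w$ at two distinct values of $z$ forces $\xi=0$, and hence $w=0$ at both. The pair of Solow economies therefore has no coalescing representation. Its linearization, on a suitable invariant box, has one by propositions 2.1 and 5.1.

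## 6. Conclusion

Under assumptions 2.1 and 2.2, a rank test decides whether the reversed-process method of Nishimura and Stachurski can be made to work by a change of representation. Uniform ergodicity is not enough, even for a closed-form growth model. Blocks of $n-d+1$ periods always suffice, where $d$ is the maximal rank of the shock derivative. Across the class, the workable block lengths can form any cofinite set closed under taking multiples.

The negative results concern reversed processes of a given kernel, and do not exclude exact sampling by other means. The positive results give stopping times with geometric tails, but the constants may be poor and we make no claim about speed. Kinked policies and discrete shocks, including those in the Aiyagari application of Nishimura and Stachurski, lie outside our assumptions. We leave open the extension of the test to piecewise analytic models.
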